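# Generalization bounds for deep SSMs on persistent inputs via Rademacher profiles and a maximal inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC bound of Rácz, Petreczky and Daróczy for deep State-Space Models (SSMs) is proportional to the Euclidean norm of the whole input sequence. For inputs that do not fade, it therefore grows like $\sqrt T$ in the length $T$. We replace this norm by the root mean square of the input, which is smaller by the factor $\sqrt T$. At fixed depth the cost is a factor of order $\sqrt{\log\min\{n,T\}}$, where $n$ is the state dimension, and we prove that this cost is necessary. Given the norm constraints, the bound holds uniformly in the length, the width and the distance of the poles from the unit circle. It also covers deep stacks of selective SSM layers, for which the state dimension drops out.

## 1 Introduction

Deep SSMs such as S4 [8], S5 [18], LRU [14] and Mamba [7] alternate stable recurrences with pointwise nonlinearities. They are designed for very long sequences, so one wants generalization bounds that do not deteriorate with the length $T$.

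Rácz, Petreczky and Daróczy [16] proved such a bound for deep models with linear time-invariant (LTI) layers and mean pooling. They assume bounded input *energy*, $\sum_t\|\mathbf u[t]\|_2^2\le K_{\mathbf u}^2$. Text, audio and sensor data are usually *persistent*: a typical step has size of order one. Then $K_{\mathbf u}$ is of order $\sqrt T$, and their bound needs a number of samples proportional to $T$. This leads us to ask:

> *Can the generalization gap of a stable deep SSM be bounded uniformly in the length when only the energy per step is bounded?*

The answer is yes if the state dimension is bounded, and no in general. Our contributions are as follows.

**Envelopes of impulse responses.** For an SSM of order $n$, the least nonincreasing majorant of the impulse response has sum at most $2n+1$ times the $\ell_1$ norm. Hence one maximal operator dominates all such SSMs, wherever their poles lie.

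**Rademacher profiles.** We introduce a complexity measure for sets of signals that can be propagated through a deep model. In it, the loss caused by a maximal inequality appears only through its logarithm.

**PAC bound for persistent inputs.** We remove the factor $\sqrt T$ from the bound of [16], along with its factor $4$ per layer of a ReLU network. We also treat selective layers, which [16] left open.

**A matching lower bound.** At fixed depth, the remaining factor $\sqrt{\log\min\{n,T\}}$ cannot be improved.

**Outline of the paper.** Section 2 reviews earlier work and Section 3 states the result informally. Section 4 defines the models and assumptions. Section 5 contains the theorems, and Section 6 evaluates the bound on an example. Complete proofs are in the Appendix.

## 2 Related work

**PAC bounds for time-invariant SSMs.** The closest work is [16]. We take from it the model class, the use of the $\ell_1$ system norm, and the plan of tabulating constants layer by layer. Liu and Li [11] bound the gap of one linear continuous-time layer, with a polylogarithmic dependence on the horizon.

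**PAC bounds for selective SSMs.** Honarpisheh et al. [9] already noted that bounded energy is rarely realistic. They treat one selective layer with bounded inputs and a readout at the last step. Their length-independent bound grows with the square root of the total state dimension and with the inverse square of a stability margin. Our bound has neither dependence and allows any depth. It does use different norms, mean pooling, a real diagonal state matrix and exact zero-order hold, so it does not contain theirs. Tang et al. [19] study filtering tasks, and Xodarev [21] derives minimax rates for fractional Brownian inputs. Our bound holds for every distribution satisfying the norm constraints.

**PAC bounds for deep networks.** Golowich et al. [5] peel off layers inside a convex function, which turns multiplicative losses into additive terms under a square root. Our profile builds on this idea. Their $\ell_1$ bound, applied to a ReLU model unrolled in time, involves the peak of the input and a factor $\sqrt{\log T}$. Pooled convolutional networks with one hidden layer are studied in [1, 20].

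**Analytic tools.** Our contraction step is that of Ledoux and Talagrand [10], with an offset as in Meir and Zhang [12]. The profile has the form of a Peetre $K$-functional. Dominating a convolution by the Hardy–Littlewood maximal function [6] through a decreasing majorant is classical. Our envelope lemma is a variant of the Boyd–Doyle bound [3] on the $\ell_1$ norm by Hankel singular values. Related inequalities for exponential sums are due to Borwein and Erdélyi [2].

## 3 Informal statement of the result

**Learning problem.** A sample $S=\{(\mathbf u_i,y_i)\}_{i=1}^N$ is drawn i.i.d. from a distribution $\mathcal D$. Each $\mathbf u_i$ is a sequence of $T$ vectors, and each $y_i$ is real. For a model $f$ and a loss $\ell$, put
$$\mathcal L(f)=\mathbb E_{\mathcal D}\,\ell(f(\mathbf u),y),\qquad \mathcal L^S_{emp}(f)=\frac1N\sum_{i=1}^N\ell(f(\mathbf u_i),y_i).$$
We assume bounded *power*, $\frac1T\sum_t\|\mathbf u[t]\|_2^2\le P^2$. This is the assumption of [16] with $K_{\mathbf u}=\sqrt T P$.

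**Model class of SSMs.** A model applies a linear encoder, $L$ residual blocks, an average over time and a linear decoder.

Power is the natural scale for these models. LTI layers and MLPs are Lipschitz, uniformly in $T$, for the norm $\max_c\frac1T\sum_t|\mathbf z^{(c)}[t]|$, where $c$ runs over channels. A model built from them therefore satisfies $|f(\mathbf u)-f(0)|=O(K_{\mathbf u}/\sqrt T)$. At fixed energy, it becomes constant as $T$ grows.

**Theorem 3.1 (Informal theorem).** *Let $\mathcal F$ be a class of norm-bounded deep SSMs whose LTI layers have order at most $n$. For every $T$, with probability at least $1-\delta$,*
$$\forall f\in\mathcal F:\quad \mathcal L(f)-\mathcal L^S_{emp}(f)\le\frac{K_{\mathcal F}\sqrt{\log(2+\min\{n,T\})}+K_\ell\sqrt{\log(1/\delta)}}{\sqrt N}.$$
*The constants depend only on the loss, the arrangement of layers, and the bounds on weights, labels and input power. If GLU or selective layers are present, they also depend on the peak of the input.*

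## 4 Formal problem setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. Signals are indexed by $t\in[T]$ and are zero at all other times. Channel $c$ of $\mathbf z$ is $\mathbf z^{(c)}$. For a matrix $W$, the row $c$ is $W_c$, the spectral norm is $\|W\|_{2,2}$, and $\|W\|_{\infty,\infty}=\max_c\|W_c\|_1$. Scalar functions and products of arrays act entrywise. Suprema over model classes are assumed measurable.

### 4.1 Deep SSMs

**Stable SSMs.** An *LTI layer* $\Sigma$ maps $\mathbf z$ to $\mathbf y$ by
$$\mathbf x[t+1]=A\mathbf x[t]+B\mathbf z[t],\qquad \mathbf x[1]=0,\qquad \mathbf y[t]=C\mathbf x[t]+D\mathbf z[t],$$
where $A$ has spectral radius below one. Thus $\mathbf y[t]=\sum_{k\ge0}H_k\mathbf z[t-k]$, with $H_0=D$ and $H_k=CA^{k-1}B$. Writing $H_{k,c}$ for row $c$ of $H_k$, define
$$\|\Sigma\|_1=\max_c\sum_{k\ge0}\|H_{k,c}\|_1,\qquad \|\Sigma\|_{\rm env}=\max_c\sum_{k=0}^{T-1}\ \max_{k\le j<T}\|H_{j,c}\|_1 .$$
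A bound on $\|\Sigma\|_1$ imposes no stability margin. For example, the response $(1-a)a^{k-1}$, $k\ge1$, has norm one for every $a\in(0,1)$.

We say that $\Sigma$ has *order at most $n$* if each scalar entry of $(H_k)$ has a realization with at most $n$ states. This holds when $A$ is $n\times n$. For a bank of scalar systems, as in S4, $n$ is the state dimension per channel.

**Lemma 4.1 (Envelope lemma).** *If $\Sigma$ has order at most $n$, then $\|\Sigma\|_{\rm env}\le\min\{2n+1,T\}\,\|\Sigma\|_1$.*

**Definition 4.2 (Selective layer [7]).** Let $\operatorname{sp}(x)=\log(1+e^x)$. The parameters are numbers $a_{cj}>0$, real numbers $b_c,D_c$, and row vectors $w_c,B_j,C_j$. Starting from $x_{cj}[0]=0$, the layer computes
$$\begin{aligned}
\Delta_c[t]&=\operatorname{sp}(b_c+w_c\mathbf z[t]),\\
x_{cj}[t]&=e^{-a_{cj}\Delta_c[t]}x_{cj}[t-1]+\frac{1-e^{-a_{cj}\Delta_c[t]}}{a_{cj}}\,(B_j\mathbf z[t])\,\mathbf z^{(c)}[t],\\
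\mathbf y^{(c)}[t]&=\sum_j(C_j\mathbf z[t])\,x_{cj}[t]+D_c\mathbf z^{(c)}[t].
\end{aligned}$$

**Definition 4.3 (Static layers).** These act on each time step separately.

- An *affine layer* is $\mathbf z\mapsto W\mathbf z+\mathbf b$.
- An *activation layer* is $\mathbf z\mapsto\rho(\mathbf z)$, where $\rho$ is $L_\rho$-Lipschitz.
- A *GLU layer* [4, 18] is $\mathbf z\mapsto\operatorname{GELU}(\mathbf z)\odot\varsigma(W\operatorname{GELU}(\mathbf z))$, where $\varsigma:\mathbb R\to[0,1]$ is $1$-Lipschitz and $\varsigma(0)=1/2$.

An MLP with $M$ hidden layers alternates $M+1$ affine layers with $M$ activation layers.

**Definition 4.4 (Deep SSM model).** A deep SSM model computes
$$\mathbf z_0[t]=W_{\rm Enc}\mathbf u[t],\qquad \mathbf z_l=\alpha_l\mathbf z_{l-1}+F_l(\mathbf z_{l-1})\quad(l\in[L]),\qquad f(\mathbf u)=\frac1T\sum_{t=1}^TW_{\rm Dec}\mathbf z_L[t].$$
Here $W_{\rm Dec}$ is a row vector, and each $F_l$ is a finite composition of the layers above.

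The models of [16] are those in which each $F_l$ is an LTI layer followed by an MLP or a GLU layer.

### 4.2 Assumptions

**Assumption 4.5.** The class $\mathcal F$ and the distribution $\mathcal D$ satisfy the following. The constants in items 5–7 may differ between layers.

1. **Architecture.** All models share $L$, the weights $\alpha_l$, the sequence of layer kinds, and the functions $\rho,\varsigma$. Widths are arbitrary.
2. **Loss.** The loss is nonnegative, $L_\ell$-Lipschitz in its first argument, and satisfies $\ell(y,y)=0$.
3. **Data.** Almost surely $\frac1T\sum_t\|\mathbf u[t]\|_2^2\le P^2$, $\max_t\|\mathbf u[t]\|_2\le K_\infty$ and $|y|\le K_y$.
4. **Encoder and decoder.** $\|W_{\rm Enc}\|_{2,2}\le K_{\rm Enc}$ and $\|W_{\rm Dec}\|_1\le K_{\rm Dec}$.
5. **LTI layers.** $\|\Sigma\|_1\le K_1$ and $\|\Sigma\|_{\rm env}\le\nu K_1$, where $\nu\ge1$.
6. **Static layers.** Affine layers have $\|W\|_{\infty,\infty}\le K_W$ and $\|\mathbf b\|_\infty\le K_b$. GLU layers have $\|W\|_{\infty,\infty}\le K_G$.
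7. **Selective layers.** For each $c$, we have $\|w_c\|_1\le K_\Delta$, $|D_c|\le K_D$ and $\sum_j\|B_j\|_1\|C_j\|_1/a_{cj}\le K_S$.

We take $P,K_{\rm Enc},K_1,K_W$ to be positive.

The constants $K_\infty$ and $\nu$ add no restriction to the setting of [16]. One may always take $K_\infty=\sqrt TP$ and, by Lemma 4.1, $\nu=\min\{2n+1,T\}$. The sum in item 7 is the analogue of the $\ell_1$ norm. The biases $b_c$, which set the time scales, are unconstrained.

The decoder bound in [16] is stated in the Euclidean norm. Its proof applies the decoder to vectors measured in $\|\cdot\|_\infty$, which requires the $\ell_1$ norm, and we compare with that reading.

## 5 Main results

Evaluating one channel of a hidden layer on the sample gives an array $g=(g_i[t])\in\mathbb R^{N\times T}$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and put
$$X_g[t]=\frac1N\sum_{i=1}^N\sigma_ig_i[t].$$
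The argument of [16] controls $\max_t|X_g[t]|$, which grows with $T$ for persistent inputs. We instead split $X_g$ into two parts. The first is deterministic and follows the weights of the model. The second is a small random remainder, bounded for all models at once.

**Definition 5.1 (Rademacher profile).** Let $\mathcal G\subset\mathbb R^{N\times T}$ be nonempty and bounded. An *allowance* $p$ assigns to each $g\in\mathcal G$ a vector $p_g\in[0,\infty)^T$ that does not depend on $\sigma$. Its *cost* and *excess* are
$$\operatorname{cost}(p)=\sup_{g\in\mathcal G}\frac1T\sum_tp_g[t],\qquad E_p[t]=\sup_{g\in\mathcal G}\big(X_g[t]-p_g[t]\big)_+ .$$
With $\|E_p\|^2=\frac1T\sum_t\mathbb E_\sigma E_p[t]^2$, the *profile* of $\mathcal G$ is
$$\Phi_{\mathcal G}(s)=\inf_p\big\{\operatorname{cost}(p)+e^s\|E_p\|\big\},\qquad s\ge0 .$$
For $\mu,\kappa\ge0$, the set $\mathcal G$ has *type $(\mu,\kappa)$* if
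$$\sup_{g\in\mathcal G,\ i\in[N]}\frac1T\sum_t|g_i[t]|\le\mu\qquad\text{and}\qquad\Phi_{\mathcal G}(s)\le2\mu\sqrt{\frac{2+\kappa+s}{N}}\quad\text{for all }s\ge0. \tag{1}$$
It has *amplitude $r$* if all entries of its elements lie in $[-r,r]$.

**Interpretation of the profile.** Since $X_g[t]\le p_g[t]+E_p[t]$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1T\sum_tX_g[t]\le\Phi_{\mathcal G}(0). \tag{2}$$
So the profile bounds the Rademacher complexity after pooling. If an operation preserves the cost and multiplies $\|E_p\|$ by $\Lambda\ge1$, it only adds $\log\Lambda$ to $\kappa$.

**Lemma 5.2 (Composition lemma).** *Let $\mathcal G$ and $\mathcal G'$ have types $(\mu,\kappa)$ and $(\mu',\kappa')$.*

**(a)** *Every nonempty subset of $\operatorname{conv}(\mathcal G\cup\{0\})$ has type $(\mu,\kappa)$. For real $a$, the set $a\mathcal G$ has type $(|a|\mu,\kappa)$.*

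**(b)** *The sum $\mathcal G+\mathcal G'$ has type $\big(\mu+\mu',\frac{\mu\kappa+\mu'\kappa'}{\mu+\mu'}\big)$. Here and below $0/0=0$.*

**(c)** *The set $\mathcal G\cup(-\mathcal G)$ has type $(\mu,\kappa+\frac12\log2)$.*

**(d)** *If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then $\phi(\mathcal G)$ has type $(\mu,\kappa)$.*

**(e)** *If $\mathcal G,\mathcal G'$ have amplitudes $r,r'$, the set of products $gg'$ has type $(2r'\mu+2r\mu',\max\{\kappa,\kappa'\})$.*

**(f)** *Let $\nu\ge1$. Consider all arrays $t\mapsto\sum_{k=0}^{T-1}\pi_kg^{k}[t-k]$ with $g^0,\dots,g^{T-1}\in\mathcal G$ and weights satisfying*
$$\pi_k\ge0,\qquad\sum_k\pi_k\le1,\qquad\sum_k\max_{j\ge k}\pi_j\le\nu .$$
*They form a set of type $(\mu,\kappa+\log(2\nu))$. The same holds with $t+k$ in place of $t-k$.*

**(g)** *Suppose that, for every $\varepsilon>0$, a set lies within entrywise distance $\varepsilon$ of some set of type $(\mu,\kappa)$. Then it has type $(\mu,\kappa)$.*

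The recursion starts from the inputs.

**Lemma 5.3.** *If $\frac1T\sum_t\|\mathbf u_i[t]\|_2^2\le P^2$ for all $i$, then $\mathcal U=\{(\mathbf w^\top\mathbf u_i[t])_{i,t}:\|\mathbf w\|_2\le1\}$ has type $(P,0)$. In particular, the constant arrays with value in $[-1,1]$ form a set of type $(1,0)$.*

**Table 1.** Effect of one layer.

| Layer | $\hat\mu$ | $\hat r$ | $\lambda$ |
|---|---|---|---|
| LTI | $K_1\mu$ | $K_1r$ | $\log(2\nu)$ |
| Affine | $K_W\mu+K_b$ | $K_Wr+K_b$ | $0$ |
| Activation | $L_\rho\mu+\lvert\rho(0)\rvert$ | $\max_{\lvert x\rvert\le r}\lvert\rho(x)\rvert$ | $\frac12\log2$ |
| GLU | $(2+3K_Gr)\mu$ | $r$ | $\log2$ |
| Selective | $K_D\mu+350K_Sr^2(1+2K_\Delta r)e^{4K_\Delta r}\max\{\mu,r\}$ | $K_Dr+K_Sr^3$ | $\log8$ |

**Lemma 5.4.** *Let $\mathcal G=-\mathcal G$ have type $(\mu,\kappa)$ and amplitude $r$, and fix a row of Table 1. There is a set $\hat{\mathcal G}=-\hat{\mathcal G}$ of type $(\hat\mu,\kappa+\lambda)$ and amplitude $\hat r$ with the following property. If a layer of that kind satisfies Assumption 4.5 and all its input channels lie in $\mathcal G$, then all its output channels lie in $\hat{\mathcal G}$.*

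Set $\mu_0=K_{\rm Enc}P$ and $r_0=K_{\rm Enc}K_\infty$. For block $l$, start from $(\mu_{l-1},r_{l-1})$ and apply Table 1 to the layers of $F_l$ in turn. Call the result $(\hat\mu_l,\hat r_l)$, and let $\lambda_l$ be the sum of the entries $\lambda$ used. Define
$$\mu_l=|\alpha_l|\mu_{l-1}+\hat\mu_l,\qquad r_l=|\alpha_l|r_{l-1}+\hat r_l,\qquad\theta_l=\hat\mu_l/\mu_l\in[0,1],$$
$$\Gamma=K_{\rm Dec}\,\mu_L,\qquad\kappa_L=\sum_{l=1}^L\theta_l\lambda_l,\qquad K_\ell=L_\ell\big(K_{\rm Dec}\min\{\mu_L,r_L\}+K_y\big).$$

**Theorem 5.5 (Main).** *Let Assumption 4.5 hold. Almost surely, the empirical Rademacher complexity satisfies*
$$R_S(\mathcal F)\le2\Gamma\sqrt{\frac{2+\kappa_L}{N}}. \tag{3}$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathcal D^N$,*
$$\forall f\in\mathcal F:\quad\mathcal L(f)-\mathcal L^S_{emp}(f)\le4L_\ell\Gamma\sqrt{\frac{2+\kappa_L}{N}}+K_\ell\sqrt{\frac{\log(1/\delta)}{2N}} . \tag{4}$$
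*If $|\alpha_l|\ge1$ for all $l$, then $\kappa_L\le(\max_l\lambda_l)\log(\mu_L/\mu_0)$.*

*Sketch of the proof.* Lemma 5.3 gives the type of the encoded inputs. Lemma 5.4 and rule (b) carry it through the blocks. Inequality (2) handles the pooling, and the standard Rademacher bound gives (4). The details are in Appendix B. ∎

The next theorem shows that the dependence on $n$ and $T$ is optimal.

**Theorem 5.6 (Lower bound).** *Let $n\ge4$, $T\ge192$ and $\alpha_l\ge0$. Let $\mathcal F$ consist of all one-channel models that satisfy item 4 of Assumption 4.5 and in which each $F_l$ is*

- *an LTI layer of order at most $n$ with $\|\Sigma\|_1\le K_1$, followed by*
- *a bias-free ReLU MLP with $M\ge1$ hidden layers and weight bound $K_W$.*

*Put $\theta=\max_l\theta_l$ and $m=\min\{N,\lfloor\log_4\min\{n,T/48\}\rfloor\}$. There is a distribution with $|\mathbf u[t]|\le P$ and $|y|=\Gamma$ such that, for the absolute loss,*
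$$\mathbb E_S\sup_{f\in\mathcal F}\big(\mathcal L(f)-\mathcal L^S_{emp}(f)\big)\ge\frac{\theta\,\Gamma}{64}\sqrt{\frac mN}.$$

**Discussion and interpretation of Theorem 5.5.** Consider blocks made of an LTI layer and a bias-free ReLU MLP, with $\alpha_l\ge0$. Then (3) bounds $\sqrt N R_S(\mathcal F)$ by
$$2\sqrt{2+\kappa_L}\;K_{\rm Dec}K_{\rm Enc}P\prod_{l=1}^L\big(\alpha_l+K_1K_W^{M+1}\big).$$
The corresponding quantity in [16], where $K_2$ bounds the $H_2$ norm $(\sum_k\|H_k\|_F^2)^{1/2}$, is
$$\sqrt T\;K_{\rm Dec}K_{\rm Enc}P\,\big(\alpha_1+K_2(4K_W)^{M+1}\big)\prod_{l=2}^L\big(\alpha_l+K_1(4K_W)^{M+1}\big).$$
For GLU layers, the factor $2+3K_Gr$ replaces their $16\big(r(K_G+1)^2+K_G+1\big)$. If there are no GLU or selective layers, $\Gamma$ and $\kappa_L$ do not depend on $K_\infty$, so bounded power suffices.

The $H_2$ norm can still be used when it is favourable. Suppose $F_1$ begins with an LTI layer. Each output channel of that layer is a linear functional, of norm at most $K_2K_{\rm Enc}$, of the history $(\mathbf u[t],\dots,\mathbf u[t-T+1])$. The history has norm at most $\sqrt TP$. Lemma 5.3 applied to the histories therefore allows $\hat\mu=\hat r=K_2\sqrt T\mu_0$ and $\lambda=0$ for that layer. The factor $\sqrt{2+\kappa_L}$ remains, so on short sequences the bound of [16] can still be smaller.

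When $\alpha_l=0$ we have $\theta=1$. For $N\ge\log_4\min\{n,T\}$, the first term of (4) and the lower bound then agree up to a factor $O(\sqrt{LM})$. Thus the dependence on $N$, $n$, $T$, $P$ and the norm product is sharp at fixed depth. Taking $n=T$ shows that system norms alone cannot give a length-independent bound for persistent inputs. We do not claim that the dependence of $\kappa_L$ on depth is optimal.

## 6 Numerical example

We evaluate the formulas above; no model is trained. Take $L=6$, $n=64$, $\alpha_l=1$ and bias-free ReLU MLPs with $M=1$. Set $P$ and all norm bounds to one. Then $\Gamma=64$, $\theta_l=1/2$ and $\kappa_L=3(\log258+\frac12\log2)<17.7$. The resulting bounds on $\sqrt NR_S(\mathcal F)$ are:

| | $T=2^{10}$ | $T=2^{14}$ | $T=2^{20}$ |
|---|---|---|---|
| Bound of [16] | $7.7\cdot10^8$ | $3.1\cdot10^9$ | $2.5\cdot10^{10}$ |
| Same formula without its factors $4$ | $2048$ | $8192$ | $65536$ |
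| Theorem 5.5 | $569$ | $569$ | $569$ |

## 7 Conclusions

Deep SSMs of bounded order with mean pooling generalize on persistent inputs at a rate independent of the length. For LTI layers the cost is the square root of the logarithm of the order, and this cost is necessary. Selective layers with real diagonal dynamics incur no cost in the state dimension.

Three limitations remain. The constant for selective layers is exponential in the gate range $K_\Delta r$, and we have no matching lower bound for it. Layer normalization is not covered. Finally, the average over time is essential under a power constraint, since a single input step may have size $\sqrt TP$.

## A Rademacher complexity and cited inequalities

The empirical Rademacher complexity is $R_S(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(\mathbf u_i)$. We use three published results.

**Theorem A.1** ([13, Theorem 3.3] with [17, Lemma 26.9]). *Suppose the loss is $L_\ell$-Lipschitz in its first argument and takes values in $[0,K_\ell]$ on $\mathcal F$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
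$$\mathcal L(f)-\mathcal L^S_{emp}(f)\le2L_\ell\,\mathbb E_SR_S(\mathcal F)+K_\ell\sqrt{\log(1/\delta)/(2N)}.$$

**Theorem A.2** (Discrete one-sided maximal inequality [6]). *For a nonnegative signal $E$, let $\mathsf ME[t]=\max_{k\ge0}\frac1{k+1}\sum_{j=0}^kE[t-j]$. Then $\sum_{t=1}^T(\mathsf ME[t])^2\le4\sum_{t=1}^TE[t]^2$.*

**Theorem A.3** ([15, Theorem 3.5]). *For vectors $\mathbf a_i$ in a Euclidean space and $x\ge0$,*
$$\mathbb P\Big(\big\|\textstyle\sum_i\sigma_i\mathbf a_i\big\|_2>x\big(\sum_i\|\mathbf a_i\|_2^2\big)^{1/2}\Big)\le2e^{-x^2/2}.$$

## B Proofs

### Proof of Lemma 4.1

Each of the $T$ terms in $\|\Sigma\|_{\rm env}$ is at most $\|\Sigma\|_1$, which gives the factor $T$. A maximum of sums is at most the sum of the maxima. For the other factor it therefore suffices to show, for a scalar response $h$ of order at most $n$, that
$$\sum_{k\ge0}\sup_{j\ge k}|h_j|\le(2n+1)\|h\|_1 .$$

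Write $g_j=h_{j+1}=\mathbf c^\top A^j\mathbf b$ with $A$ of size at most $n$, and put $g_k^*=\sup_{j\ge k}|g_j|$. The supremum is attained because $g_j\to0$.

Fix $K$. For $k=0,\dots,K$ in turn, choose $j_k\ge2k$ with $|g_{j_k}|=g^*_{2k}$. Then choose integers $a_k,b_k\ge0$ such that
$$a_k+b_k=j_k,\qquad a_k\notin\{a_0,\dots,a_{k-1}\},\qquad b_k\notin\{b_0,\dots,b_{k-1}\}.$$
This is possible because there are at least $2k+1$ pairs with sum $j_k$, and at most $2k$ of them are excluded.

Consider the matrix $G=(g_{a_k+b_{k'}})_{k,k'=0}^K$. Its entries factor as $(\mathbf c^\top A^{a_k})(A^{b_{k'}}\mathbf b)$, so its rank is at most $n$. No index of $g$ repeats within a row or a column. All absolute row and column sums are thus at most $\|h\|_1$, and so $\|G\|_{2,2}\le\|h\|_1$.

The sum of the absolute diagonal entries of a matrix is at most the sum of its singular values. Hence $\sum_{k\le K}g^*_{2k}\le n\|h\|_1$. Since $g^*$ is nonincreasing, letting $K\to\infty$ gives $\sum_kg_k^*\le2n\|h\|_1$. The one remaining term is $\sup_{j\ge0}|h_j|\le\|h\|_1$. ∎

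### Proof of Lemma 5.2

Rule (e) will be derived from the other rules. For those, the first condition in (1) follows from the triangle inequality, together with $|\phi(x)|\le|x|$ in (d). We check the second condition. Whenever an element of a new set has several representations, we fix one of them, independently of $\sigma$.

**(a)** Give $\sum_ja_jg^j$, where $a_j\ge0$ and $\sum_ja_j\le1$, the allowance $\sum_ja_jp_{g^j}$. Neither the cost nor the excess increases. Give $ag$ the allowance $|a|p_g$. Since $\sigma$ and $-\sigma$ have the same law, the cost and the norm of the excess are both multiplied by $|a|$.

**(b)** Adding allowances gives $\Phi_{\mathcal G+\mathcal G'}\le\Phi_{\mathcal G}+\Phi_{\mathcal G'}$. The claim follows by concavity of the square root.

**(c)** Give $\pm g$ the allowance $p_g$. The square of the new excess is at most $E_p[t](\sigma)^2+E_p[t](-\sigma)^2$. So the new profile is at most $\Phi_{\mathcal G}(s+\frac12\log2)$.

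**(d)** Give $\phi(g)$ the allowance $p_g$, and let $\Psi(x)=(x)_+^2$. It suffices to show, for each $t$, that
$$\mathbb E\,\Psi\Big(\sup_g\big(X_{\phi(g)}[t]-p_g[t]\big)\Big)\le\mathbb E\,\Psi\Big(\sup_g\big(X_g[t]-p_g[t]\big)\Big).$$
We remove $\phi$ from one sample index $i$ at a time, conditioning on the other signs. Let $b_g=g_i[t]/N$ and $b_g'=\phi(g_i[t])/N$. Let $a_g$ collect all other terms, including $-p_g[t]$. Put
$$U_\pm=\sup_g(a_g\pm b_g),\qquad V_\pm=\sup_g(a_g\pm b'_g).$$
From $|b'_g|\le|b_g|$ we get $\max\{V_+,V_-\}\le\max\{U_+,U_-\}$. From $b'_g-b'_{\tilde g}\le|b_g-b_{\tilde g}|$ we get $V_++V_-\le U_++U_-$. So $(V_+,V_-)$ is weakly majorized by $(U_+,U_-)$. As $\Psi$ is convex and nondecreasing,
$$\Psi(V_+)+\Psi(V_-)\le\Psi(U_+)+\Psi(U_-),$$
which is the required step.

**(e)** We may assume $r,r'>0$. Let $\psi(x)=\min\{x^2,1\}$, which is $2$-Lipschitz and vanishes at zero. Then
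$$gg'=rr'\Big[\psi\Big(\frac g{2r}+\frac{g'}{2r'}\Big)-\psi\Big(\frac g{2r}-\frac{g'}{2r'}\Big)\Big].$$
By (a), (b) and (d), each of the two terms in the bracket ranges over a set of type $(\mu/r+\mu'/r',\max\{\kappa,\kappa'\})$. Apply (a) and (b) once more.

**(f)** Give the filtered array the allowance $t\mapsto\sum_k\pi_kp_{g^k}[t-k]$. Its time average is at most $\sum_k\pi_k\operatorname{cost}(p)\le\operatorname{cost}(p)$.

Put $\pi_k^*=\max_{j\ge k}\pi_j$ and $\pi_T^*=0$. Summation by parts gives
$$\begin{aligned}
\sum_k\pi_k\big(X_{g^k}-p_{g^k}\big)[t-k]&\le\sum_k\pi_k^*E_p[t-k]=\sum_k(\pi_k^*-\pi_{k+1}^*)\sum_{j=0}^kE_p[t-j]\\
&\le\sum_k(k+1)(\pi^*_k-\pi^*_{k+1})\,\mathsf ME_p[t]\le\nu\,\mathsf ME_p[t].
\end{aligned}$$
The last expression depends on neither $\pi$ nor the $g^k$, so it bounds the new excess. By Theorem A.2, applied for each $\sigma$, the new excess has norm at most $2\nu\|E_p\|$. The new profile is therefore at most $\Phi_{\mathcal G}(s+\log(2\nu))$. Reversing time gives the second claim.

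**(g)** The cube $[-\varepsilon,\varepsilon]^{N\times T}$ has profile at most $\varepsilon$, as the constant allowance $\varepsilon$ shows. Use the subadditivity proved in (b) and let $\varepsilon\to0$. ∎

By (a) and (g), the closed convex hull of $\mathcal G\cup\{0\}$ has the same type as $\mathcal G$. We may therefore also integrate elements of $\mathcal G$ against nonnegative weights of total mass at most one.

### Proof of Lemma 5.3

The first condition in (1) follows from Cauchy–Schwarz. Put $v[t]=\frac1N\big(\sum_i\|\mathbf u_i[t]\|_2^2\big)^{1/2}$, so that $\frac1T\sum_tv[t]^2\le P^2/N$.

Give every element the allowance $\beta v$, where $\beta=2\sqrt{1+s}$. The cost is at most $\beta P/\sqrt N$. The excess is $E_p[t]=\big(\|\frac1N\sum_i\sigma_i\mathbf u_i[t]\|_2-\beta v[t]\big)_+$. By Theorem A.3,
$$\mathbb E\,E_p[t]^2\le v[t]^2\int_0^\infty4xe^{-(\beta+x)^2/2}\,dx\le\frac{4v[t]^2e^{-\beta^2/2}}{\beta^2}.$$
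Consequently $\Phi_{\mathcal U}(s)\le\frac P{\sqrt N}\big(\beta+\frac2{e\beta}\big)$. Since $\beta\ge2$,
$$\Big(\beta+\frac2{e\beta}\Big)^2\le4+4s+\frac4e+\frac1{e^2}\le4(2+s).$$
The statement on constants is the case $\mathbf u_i[t]\equiv1$. ∎

### Proof of Lemma 5.4

Letters refer to the rules of Lemma 5.2. By (a) we may assume that $\mathcal G$ is convex. Then $w\mathbf z\in K\mathcal G$ whenever $\|w\|_1\le K$ and all channels of $\mathbf z$ lie in $\mathcal G$.

Below, an expression "has type $(\mu,\kappa)$" if the set of its values, over all admissible parameters and inputs, has that type. The outputs of the first four kinds of layer are clearly bounded by $\hat r$, and we check this below for the fifth. We may therefore intersect each set we construct with $[-\hat r,\hat r]^{N\times T}$.

**LTI.** For output channel $c$, put $\pi_k=\|H_{k,c}\|_1/K_1$ for $k<T$. Then $H_{k,c}\mathbf z=K_1\pi_kg^k$ for some $g^k\in\mathcal G$. Item 5 of Assumption 4.5 gives the conditions in (f). The set in (f) is symmetric, and we multiply it by $K_1$.

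**Affine.** Take the sum of $K_W\mathcal G$ and the constant arrays with value in $[-K_b,K_b]$. Apply (b) and Lemma 5.3.

**Activation.** Apply (d) and (a) to $\rho-\rho(0)$, add the constant $\rho(0)$, and symmetrize by (c).

**GLU.** We have $|\operatorname{GELU}(x)|\le|x|$ and $|\operatorname{GELU}'(x)|\le1+(2\pi e)^{-1/2}<5/4$. Put $\kappa'=\kappa+\frac12\log2$. By (d) and (c), the channels of $\mathbf a=\operatorname{GELU}(\mathbf z)$ lie in a symmetric set of type $(\frac54\mu,\kappa')$ and amplitude $r$.

By (a) and (d), $b=\varsigma(W_c\mathbf a)-\frac12$ has type $(\frac54K_G\mu,\kappa')$ and amplitude $\frac12$. The output channel is $\frac12\mathbf a^{(c)}+\mathbf a^{(c)}b$. By (b) and (e), it has type $\big(\frac54(\frac32+2K_Gr)\mu,\kappa'\big)$. The first entry is at most $(2+3K_Gr)\mu$. Symmetrize by (c).

**Selective.** We may assume $r>0$ and discard all $j$ with $B_j=0$ or $C_j=0$. Put
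$$m=\max\{\mu,r\},\qquad R=K_\Delta r,\qquad Q=e^{2R},\qquad J=(1+2R)Qm .$$

*Step 1: the normalized step size.* Let $\psi(q)=\operatorname{sp}(b_c+q)/\operatorname{sp}(b_c-R)$ and $d=\psi(w_c\mathbf z)$. The function $\psi$ is convex, with $\psi(-R)=1$ and $0\le\psi'\le\psi$. Hence $1\le\psi\le Q$ on $[-R,R]$, and $1\le d\le Q$. On this interval,
$$\psi(q)=1+\psi'(-R)(q+R)_++\int_{-R}^R\psi''(x)(q-x)_+\,dx .$$
The weights of the hinge functions are nonnegative and have total mass $\psi'(R)\le Q$. The arrays $(w_c\mathbf z-x)_+$ with $|x|\le R$ have type $(2K_\Delta m,\kappa)$. So $d$ has type $(1+2QK_\Delta m,\kappa)$, and hence type $(J/r,\kappa)$. This covers all biases $b_c$ at once.

*Step 2: an integral formula for the state.* Put
$$v=\frac{(B_j\mathbf z)\,\mathbf z^{(c)}}{\|B_j\|_1},\qquad\xi=\frac{a_{cj}x_{cj}}{\|B_j\|_1},\qquad\tau=a_{cj}\operatorname{sp}(b_c-R)>0.$$
By (e), $v$ has type $(4rm,\kappa)$ and amplitude $r^2$. The product $V=d\cdot v$ then has amplitude $Qr^2$ and type $(10rJ,\kappa)$, because $8Qrm+2rJ\le10rJ$.

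The recurrence becomes
$$\xi[t]=e^{-\tau d[t]}\xi[t-1]+(1-e^{-\tau d[t]})v[t].$$
In particular $|\xi|\le r^2$, which gives the stated $\hat r$.

For $\eta>0$, define the forward average
$$\bar d_\eta[t]=\frac1\eta\Big((\eta-\lfloor\eta\rfloor)\,d[t]+\sum_{k=1}^{\lfloor\eta\rfloor}d[t+k]\Big).$$
Its weights sum to one. Their least nonincreasing majorant has sum $1$ if $\eta<1$, and $(\lfloor\eta\rfloor+1)/\eta\le2$ otherwise. By (f), the set of all $\bar d_\eta$ with $\eta>0$ has type $(J/r,\kappa+\log4)$.

We claim that
$$\xi[t]=\int_0^\infty\big(Ve^{-\omega\bar d_{\omega/\tau}}\big)\big[t-\lfloor\omega/\tau\rfloor\big]\,d\omega . \tag{5}$$
Indeed, for $0\le k<t$, the interval $k\tau\le\omega<(k+1)\tau$ contributes
$$v[t-k]\,\big(1-e^{-\tau d[t-k]}\big)\,e^{-\tau(d[t-k+1]+\dots+d[t])}.$$
This is term $k$ of the unrolled recurrence. Intervals with $k\ge t$ contribute zero.

*Step 3: the type of the state.* For an integer $l\ge0$, let $\chi_l(x)=1-e^{-(x-l)_+}$. This function is $1$-Lipschitz, vanishes at zero and takes values in $[0,1]$. For $l<\omega\le l+1$, put
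$$Y_\omega=V-V\chi_l(\omega\bar d_{\omega/\tau}).$$
Fix $l$, and let $\omega$, $\tau$ and all other parameters vary. By (a) and (d), the factor $\chi_l(\omega\bar d_{\omega/\tau})$ has type $((l+1)J/r,\kappa+\log4)$. Note that
$$10rJ+20rJ+2(l+1)QrJ\le32(l+1)QrJ .$$
So by (b) and (e), $Y_\omega$ has type $(32(l+1)QrJ,\kappa+\log4)$. Its amplitude is $Qr^2$.

In (5), whenever $t-\lfloor\omega/\tau\rfloor\ge1$, the forward average involves only times in $[1,t]$. It is then at least one, and $\omega\bar d_{\omega/\tau}\ge l$ for $\omega>l$. Therefore
$$\xi=\sum_{l\ge0}e^{-l}\xi_l,\qquad\xi_l[t]=\int_l^{l+1}Y_\omega\big[t-\lfloor\omega/\tau\rfloor\big]\,d\omega=\sum_{k=0}^{T-1}\pi_kY^k[t-k].$$
Here $\pi_k$ is the length of $(l,l+1]\cap[k\tau,(k+1)\tau)$. The array $Y^k$ is the average of $Y_\omega$ over this set, or zero if $\pi_k=0$.

The weight $\pi_k$ is at most the length of $(0,l+1]\cap[k\tau,(k+1)\tau)$. These lengths are nonincreasing in $k$ and sum to $l+1$. So the weights $\pi_k/(l+1)$ satisfy the conditions of (f) with $\nu=1$, for every $\tau$. It follows that $\xi_l$ has type $(32(l+1)^2QrJ,\kappa+\log8)$.

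The series for $\xi$ converges uniformly, since $|\xi_l|\le Qr^2$. Also $32\sum_{l\ge0}(l+1)^2e^{-l}<174$. By (b) and (g), $\xi$ has type $(174QrJ,\kappa+\log8)$.

*Step 4: the output.* The products $g\xi$ with $g\in\mathcal G$ form a symmetric set. By (e) it has type $(350Qr^2J,\kappa+\log8)$, since $348Qr^2J+2r^2m\le350Qr^2J$. Finally,
$$\mathbf y^{(c)}=\sum_j\frac{\|B_j\|_1\|C_j\|_1}{a_{cj}}\cdot\frac{C_j\mathbf z}{\|C_j\|_1}\cdot\frac{a_{cj}x_{cj}}{\|B_j\|_1}+D_c\mathbf z^{(c)} .$$
The sum is a combination of such products with nonnegative coefficients of total at most $K_S$. Rules (a) and (b) give a symmetric set of type $(K_D\mu+350K_SQr^2J,\kappa+\log8)$, as stated in Table 1. ∎

### Proof of Theorem 5.5

Fix inputs satisfying item 3 of Assumption 4.5. By Lemma 5.3, all encoded channels lie in $\mathcal G_0=K_{\rm Enc}\mathcal U$. This set is symmetric, of type $(\mu_0,0)$ and amplitude $r_0$.

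Write $\kappa_l=\sum_{j\le l}\theta_j\lambda_j$. Suppose that the channels of $\mathbf z_{l-1}$, over all models, lie in a symmetric set $\mathcal G_{l-1}$ of type $(\mu_{l-1},\kappa_{l-1})$ and amplitude $r_{l-1}$. Repeated use of Lemma 5.4 places the channels of $F_l(\mathbf z_{l-1})$ in a symmetric set $\hat{\mathcal G}_l$ of type $(\hat\mu_l,\kappa_{l-1}+\lambda_l)$ and amplitude $\hat r_l$. By (a) and (b), the symmetric set $\mathcal G_l=\alpha_l\mathcal G_{l-1}+\hat{\mathcal G}_l$ has type $(\mu_l,\kappa_l)$ and amplitude $r_l$. It contains the channels of $\mathbf z_l$, which completes the induction.

For every $f\in\mathcal F$ there is therefore some $g\in K_{\rm Dec}\operatorname{conv}\mathcal G_L$ with $f(\mathbf u_i)=\frac1T\sum_tg_i[t]$ for all $i$. This set has type $(\Gamma,\kappa_L)$, so (2) gives (3).

The first condition in (1) and the amplitude bound give $|f(\mathbf u)|\le K_{\rm Dec}\min\{\mu_L,r_L\}$ for every admissible input. Hence $0\le\ell(f(\mathbf u),y)\le L_\ell|f(\mathbf u)-y|\le K_\ell$, and Theorem A.1 gives (4).

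If $|\alpha_l|\ge1$, then $\theta_l\le1-\mu_{l-1}/\mu_l\le\log(\mu_l/\mu_{l-1})$. Summing over $l$ proves the last claim. ∎

### Proof of Theorem 5.6

We encode labels in the digits of a delay, as in the classical proof that sinusoids shatter large sets.

Put $\gamma=K_1K_W^{M+1}$. Then $\Gamma=K_{\rm Dec}K_{\rm Enc}P\prod_l(\alpha_l+\gamma)$ and $\theta_l=\gamma/(\alpha_l+\gamma)$. Let $l_*$ be a block with $\theta_{l_*}=\theta$.

**Inputs.** For $a\in[m]$ and $t\in\mathbb Z$, let $s_a[t]=1$ if $(t\bmod4^a)<4^a/2$, and $s_a[t]=0$ otherwise. The inputs are the restrictions of $Ps_a$ to $[T]$.

**Models.** For $\epsilon\in\{0,1\}^m$, let $k=\frac12\sum_a\epsilon_a4^a$. This is an integer with $0\le k<4^m\le n$. Define $f_\epsilon$ as follows.

- All layers have width one.
- The encoder, decoder and MLP weights equal $K_{\rm Enc}$, $K_{\rm Dec}$ and $K_W$.
- In blocks $l\ne l_*$, the LTI layer multiplies by $K_1$.
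- In block $l_*$, the LTI layer maps $z$ to $\frac{K_1}2(z[t-k]-z[t])$.

The last layer is realized by a nilpotent shift register with $k$ states, and its $\ell_1$ and $H_2$ norms are at most $K_1$. So $f_\epsilon\in\mathcal F$.

Every block receives a nonnegative signal. A block $l\ne l_*$ multiplies it by $\alpha_l+\gamma$, and block $l_*$ returns $\alpha_{l_*}z[t]+\frac\gamma2(z[t-k]-z[t])_+$. Hence
$$f_\epsilon(Ps_a)=(1-\theta)\Gamma\cdot\frac1T\sum_{t=1}^Ts_a[t]+\frac{\theta\Gamma}2A_a(\epsilon),\qquad A_a(\epsilon)=\frac1T\sum_{t=k+1}^T\big(s_a[t-k]-s_a[t]\big)_+ .$$

**Shattering.** The summand in $A_a(\epsilon)$ takes values in $\{0,1\}$ and has period $4^a$. Its mean over a period is $\operatorname{dist}(k/4^a,\mathbb Z)\le1/2$. Accounting for the $k$ missing terms and one incomplete period, $A_a(\epsilon)$ differs from this mean by at most $(k+4^a)/(2T)\le1/48$.

Modulo one, $k/4^a=\epsilon_a/2+\zeta$ with $0\le\zeta<1/6$. The mean is thus at most $1/6$ if $\epsilon_a=0$, and at least $1/3$ if $\epsilon_a=1$. So $(2\epsilon_a-1)(A_a(\epsilon)-\frac14)\ge\frac1{16}$. Consequently there are numbers $c_a$, independent of $\epsilon$, such that
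$$(2\epsilon_a-1)\big(f_\epsilon(Ps_a)-c_a\big)\ge\theta\Gamma/32. \tag{6}$$

**The gap.** Draw $a$ uniformly from $[m]$. Let $\mathbf u=Ps_a$ and $y=\sigma\Gamma$, where $\sigma$ is an independent uniform sign. The proof of Theorem 5.5 shows that $|f(\mathbf u)|\le\Gamma$ for all $f\in\mathcal F$. Hence $|f(\mathbf u)-y|=\Gamma-\sigma f(\mathbf u)$ and $\mathcal L(f)=\Gamma$.

Let $Z_a$ be the sum of the signs of the sample points whose input is $Ps_a$. Then
$$\mathcal L(f)-\mathcal L^S_{emp}(f)=\frac1N\sum_{a=1}^mZ_af(Ps_a).$$
Choose $\epsilon_a=1$ exactly when $Z_a\ge0$. By (6) and $\mathbb EZ_a=0$, the expected supremum is at least $\frac{\theta\Gamma}{32N}\sum_a\mathbb E|Z_a|$.

With $q=N/m\ge1$, we have $\mathbb EZ_a^2=q$ and $\mathbb EZ_a^4\le q+3q^2\le4q^2$. Hölder's inequality gives
$$\mathbb E|Z_a|\ge\frac{(\mathbb EZ_a^2)^{3/2}}{(\mathbb EZ_a^4)^{1/2}}\ge\frac{\sqrt q}2 .$$
Summing over $a$ yields $\frac{\theta\Gamma}{64}\sqrt{m/N}$. ∎
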